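\documentclass[conference]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{float}

\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}

\title{\LARGE \bf Deferral and Reservation Multiply: Tight Competitive Bounds for Cloud Brokers with Divisible Demand under Quantized Billing Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cloud broker pays for whole billing cycles. It can limit the resulting waste by pricing tasks out, by making tasks wait, or by choosing between short and long contracts. We determine, up to a constant factor, the best competitive ratio of a broker that does all three, in the worst case over price menus. The loss is the cost of machines plus forgone revenue. Machines and work are divisible, and each task reveals an arbitrary nondecreasing cost of delay. Suppose there are $K$ contracts, the longest lasts $\tau$ slots, and demand is predicted exactly $w$ slots ahead. With $\xi=\max\{4,\tau/(w+1)\}$, the ratio is
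\[
\Theta\big(\log(2\min\{K,\log\xi\})\cdot\log\log\xi\big).
\]
The upper bound is deterministic and holds for every menu. The lower bound holds against randomized algorithms, even if each task has just a deadline and a value. The penalties for choosing among contracts and for deferring tasks therefore multiply, reaching $\Theta((\log\log\xi)^2)$ when $K$ is unrestricted.
\end{abstract}

\section{INTRODUCTION}

\subsection{Overview}

A cloud broker rents virtual machines (VMs) from a provider and resells their time in small pieces. The provider charges for a full billing cycle, so a VM rented for a brief spike may then stand idle. Saha and Pasumarthy \cite{source} call this constraint \textit{Quantized Billing Cycles} (QBC). They propose to shed demand by raising the price, and they view the choice between losing revenue and renting another VM as a ski-rental problem. They report a competitive ratio of $2$ for the total loss, and a smaller ratio when demand can be predicted far enough ahead.

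\subsection{Deferred Tasks and Several Billing Cycles}

The last section of \cite{source} describes a more realistic broker than the one analyzed there. It raises three matters.

\begin{itemize}
\item[\textbf{1.}] A task that is priced out may return later, so pricing is really a way of \textit{deferring} work. The model of \cite{source} counts such a task as lost.
\item[\textbf{2.}] Pricing should be combined with the choice between on-demand and reserved VMs, that is, with \textit{several billing cycles}.
\item[\textbf{3.}] It is unclear what a \textit{randomized} algorithm can gain from \textit{prediction}.
\end{itemize}

We study these together. One might expect the combined problem to have a constant ratio for a fixed number of contracts, as ski rental does. It does not, even with one contract. One might next hope that the difficulties of deferring tasks and of choosing contracts merely add. We show that they multiply, and that no further factor is lost.

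\subsection{Existing literature and our contribution}

Most work on choosing contracts assumes that demand cannot wait. Wang, Li and Liang \cite{wang} give optimal constant ratios for mixing on-demand and reserved instances. With $K$ contracts and unit demand one obtains Meyerson's parking permit problem, whose randomized ratio is $\Theta(\log K)$ \cite{meyerson}. Coester and Turoczy \cite{coester} recently sharpened these bounds. Li, Markarian and Meyer auf der Heide \cite{flexible} add deadlines, but a permit in their model serves any number of clients.

Work on scheduling with rented machines mostly assumes one contract. For unit jobs with hard deadlines and whole machines, Sun, Yang and Zhang \cite{sun} give a $6$-competitive algorithm. If machines never expire, the optimal deterministic ratio is $e$ \cite{devanur}. No job may be turned away in these models. Chau et al.\ \cite{chau} treat linear delay costs.

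On a fixed processor, jobs of unequal importance are known to cause trouble. Im, Moseley and Pruhs \cite{im} show that job-dependent delay costs rule out a constant ratio at any constant speed-up. Chrobak et al.\ \cite{chrobak} show that matching the offline profit under overload needs a speed-up at least doubly logarithmic in the ratio of values. Lam and To \cite{lam} show that a logarithmic one suffices.

We know of no published bound for the combined problem. Logarithms are to base $2$ unless written $\ln$. Put $b=w+1$ and
\begin{equation}
\label{eq:par}
\begin{gathered}
\xi=\max\{4,\tau/b\},\quad H=\lceil\log\xi\rceil,\quad\kappa=\min\{K,H\},\\
\Gamma=\log(2\kappa)\cdot\log\log\xi .
\end{gathered}
\end{equation}
For divisible VMs and work, known delay costs and exact prediction, we prove two results.

\begin{itemize}
\item[\textbf{1.}] For every menu, a deterministic algorithm is $O(\Gamma)$-competitive (Theorem 2). The factor $\Gamma$ multiplies only the VM cost of the offline solution. Its demand loss is multiplied by an absolute constant.
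\item[\textbf{2.}] For all $K$, $\tau$ and $w$, there is a menu on which every randomized algorithm has ratio $\Omega(\Gamma)$ (Theorem 3).
\end{itemize}

Several ingredients are borrowed. Crediting a purchase to past slots comes from \cite{wang,source}. Dividing money among contracts by multiplicative updates is standard in online covering \cite{buchbinder}. The geometric grouping in Lemma 3 resembles an argument of \cite{sun}. The lower bound nests bursts of rapidly growing values, in the spirit of \cite{chrobak}, inside the random hierarchy of \cite{meyerson}. The central step of our algorithm is an admission test that shares all contracts among $H$ price levels at a cost factor of $O(\log H)$.

\section{Problem Formulation}

\subsection{Motivating Example}

A broker holds one VM, and a second would cost $\$0.132$. Two tasks of one slot each arrive in slot $1$. Task A is worth $\$0.001$ and cannot wait. Task B is worth $\$0.03$ and can wait until slot $2$. With probability $1/30$, a task C arrives in slot $2$. It is worth $\$0.03$ and cannot wait.

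\noindent\textit{Case 1 (Known future):} The broker gives up A exactly when C is coming. Its expected loss is $\$0.001/30$.

\noindent\textit{Case 2 (Unknown future):} Serving B first always loses A. Serving A first loses B or C with probability $1/30$. Either way the expected loss is $\$0.001$.

If this happens $500$ times in a billing cycle, the second broker should rent another VM, while the first has no need to. Section \ref{sec:lower} repeats this effect over many time scales, and also leaves the broker unsure for how long to rent the extra VMs.

\subsection{Quantitative Modeling}

Slots are numbered $t=1,2,\ldots$. The provider offers a \textit{menu} of $K$ contracts. A VM under contract $k$ costs $c_k>0$ and is active for $\tau_k$ slots, beginning with the slot of purchase. Let $\tau=\max_k\tau_k$. If the broker buys $v_{k,t}\ge0$ VMs of contract $k$ in slot $t$, its capacity is
\[
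x_t=\sum_k\ \sum_{t-\tau_k<s\le t}v_{k,s}.
\]

The demand is a finite set of tasks. Task $j$ has a release slot $r_j$, a volume of $q_j>0$ VM-slots, and a nondecreasing \textit{loss function}
\[
g_j:\{0,1,\ldots,\infty\}\to[0,\infty],\qquad g_j(0)=0 .
\]
A unit of its volume served with delay $\Delta$ loses $g_j(\Delta)$. The delay $\infty$ means that it is never served. Let $d_{j,t}\ge0$ be the volume served in slot $t\in\{r_j,\ldots,\infty\}$. The broker's problem is
\begin{align*}
\mathbf{OP}:\ \min\ L&=\overbrace{\sum_{j,t}g_j(t-r_j)\,d_{j,t}}^{\text{Demand Loss}}+\overbrace{\sum_{k,t}c_kv_{k,t}}^{\text{VM Loss}}\\
\text{subject to}\quad&\sum_jd_{j,t}\le x_t\ \ (t<\infty),\qquad\sum_td_{j,t}=q_j .
\end{align*}
A feasible solution is a \textit{schedule}. If $g_j(\infty)<\infty$ is the full revenue per unit, the profit is $\sum_jq_jg_j(\infty)-L$. As in \cite{source}, guarantees are stated for $L$.

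The loss minimization problem of \cite{source} is a special case whenever revenue is concave and piecewise linear in the served demand. Take $K=1$, and turn each linear piece of slope $p$ into a task with $g_j(\Delta)=p$ for all $\Delta\ge1$. Hard deadlines and linear delay costs are other special cases.

An algorithm with \textit{prediction window} $w$ knows, in slot $t$, the tasks released by slot $t+w$. It is $c$-competitive if its expected loss is at most $c\,L_{OPT}$ for every set of tasks. Let $R(K,\tau,w)$ be the supremum of the best achievable $c$ over menus with at most $K$ contracts, none longer than $\tau$.

\subsection{Properties and Assumptions}

\noindent\textbf{Private Service}

Let $\rho_k=c_k/\tau_k$ and $\rho_*=\min_k\rho_k$. Any volume can be served within the next $\ell$ slots, counting the current one, on VMs bought for it alone. The cost per unit is
\[
\rho(\ell)=\min_k\frac{c_k}{\min\{\ell,\tau_k\}} .
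\]
We call this \textit{private service}. The function $\rho(\ell)$ is nonincreasing, $\ell\rho(\ell)$ is nondecreasing, and $\rho(\tau)=\rho_*$.

\smallskip
\noindent\textbf{Earliest Deadline First}

An \textit{interval} is a finite set of consecutive integers. Suppose pieces of work must be served in given intervals, their windows. Earliest Deadline First (EDF) succeeds if, for every interval, the work with windows inside it is at most its total capacity. Indeed, let $f$ be the first missed deadline. Take the longest interval of slots ending at $f$ whose capacity goes entirely to work due by $f$. That work and the unfinished piece have their windows in this interval, and together exceed its capacity.

\smallskip
\noindent\textbf{Assumptions in Problem Formulation}

\begin{itemize}
\item[\textbf{1.}] VMs and volumes are real numbers, as in the formulation of \cite{source}.
\item[\textbf{2.}] The broker learns $g_j$ when it learns of task $j$, and it may choose which tasks wait. It is not confined to one posted price per slot.
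\item[\textbf{3.}] Predictions are exact, and new arrivals do not depend on the broker's decisions.
\end{itemize}

No bounds on the values of the tasks are assumed.

\section{Online Optimization Problem}

\subsection{Renting and Buying}

We first design an algorithm that uses no prediction. It has an integer parameter $b\ge1$ and assumes a \textit{grace period} of $b$ slots, meaning that $g_j(\Delta)=0$ for all $\Delta<b$. For $b=1$ this is no restriction. Define $\xi,H,\kappa,\Gamma$ by \eqref{eq:par} with this $b$, and put $D=\lceil\log(H+1)\rceil$. Tasks with $g_j(\infty)\le\rho_*$ are discarded on arrival and take no further part.

\textbf{1. Renting: }To rent is to let a task wait until its loss reaches the next price level. The levels are $\gamma_h=2^h\rho_*$ for $h\ge0$. Define
\begin{align*}
\ell_{j,h}&=\big|\{\Delta:\ 0\le\Delta<\tau,\ g_j(\Delta)<\gamma_h\}\big|,\\
\lambda_{j,h}&=\lceil\ell_{j,h}/3\rceil .
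\end{align*}
Both are nondecreasing in $h$. Let $h_j$ be the least $h$ with $\gamma_h\ge\rho(\ell_{j,h})$. At this level the task can afford private service. Each pair $(j,h)$ with $h<h_j$ is a \textit{request} of level $h$ and volume $q_j$.

Omitting subscripts, put $a=r+\lambda-1$ and $e=a+\lambda-1$. A request has a \textit{probation} $P=[r,a]$, a \textit{booking window} $[r,e]$ and a \textit{service window} $[e,e+\lambda-1]$. Delays in the service window are at most $3\lambda-3<\ell$, so they lose less than $\gamma_h$ per unit. The probations of a task grow with the level.

\smallskip
\noindent\textbf{Proposition 1: }Let $(j,h)$ be a request and $\ell=\ell_{j,h}$.
\begin{itemize}
\item[(i)] Every delay $\Delta\ge\ell$ has $g_j(\Delta)\ge\gamma_h$.
\item[(ii)] We have $\ell\ge b$ and $h<H$.
\item[(iii)] Every contract with $\rho_k\le\gamma_h$ has $\tau_k>\ell$.
\end{itemize}

\noindent\textbf{Proof: }Since $\rho(\tau)\le\gamma_h<\rho(\ell)$, we have $\ell<\tau$. This gives (i) and, by the grace period, $\ell\ge b$. Hence $\gamma_h<\rho(b)\le\rho_*\tau/b$, so $h<H$. Finally, $\tau_k\le\ell$ would give $\rho_k\ge\rho(\ell)>\gamma_h$.\hfill$\square$

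\smallskip
\textbf{2. Buying: }The algorithm first buys fictitious capacity, which we call \textit{credit}. For each $0\le i<H$, select the cheapest contract, if any, with $2^ib<\tau_k\le2^{i+1}b$. The selected contracts form a set $\mathcal K$ with $|\mathcal K|\le\kappa$.

A credit $(z,k,s)$ is an amount $z$ of type $k\in\mathcal K$ bought in slot $s$. Its nominal price is $Dc_kz$. Its \textit{span} is $[s-3\tau_k,s+3\tau_k)$, which includes past slots. For an interval $I$, sum over the credits of type $k$ bought so far and put
\[
\mu_k(I)=\sum z\,|I\cap\mathrm{span}|,\qquad\mu(I)=\sum_{k\in\mathcal K}\mu_k(I).
\]

\textbf{3. Admission Test: }Let $n_h(I,t)$ be the total volume of level-$h$ requests with $r\le t$ and $P\subseteq I$. All such requests count, whatever has become of their tasks. A request of level $h$ passes the test in slot $a$ if
\begin{equation}
\label{eq:test}
n_h(I,a)\le\mu(I)\quad\text{for every interval }I\supseteq P .
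\end{equation}
It is enough to check $I\subseteq[1,a+\tau]$, since all counted probations lie there.

\subsection{Online Algorithm}

Algorithm \ref{alg} performs three steps in each slot.

\begin{algorithm}[t]
In each slot $t$:

\textbf{1.} For each request $(j,h)$ with $a=t$, in increasing order of $h$, if $j$ has no ticket yet:

\textbf{2.} \quad Buy credit by rule \eqref{eq:rate} for at most $\gamma_hq_j$ clock units.

\textbf{3.} \quad If \eqref{eq:test} holds, make $(j,h)$ the ticket of $j$.

\textbf{4.} Serve privately each task that has reached level $h_j$ without a ticket.

\textbf{5.} Book each ticket with $e=t$ on credits.

\textbf{6.} Buy VMs and serve the booked volume as in Step 3.
\caption{Fully Online Algorithm}
\label{alg}
\end{algorithm}

\noindent\textbf{Step 1. Reviewing Requests}

A request $(j,h)$ is reviewed in slot $a$, unless an earlier request of $j$ has passed. A clock for this review starts at zero, and the intervals in \eqref{eq:test} are treated one after another. While the current interval has $\mu(I)<n:=n_h(I,a)$, the clock runs and money is spent on credit of each type $k\in\mathcal K$ at the rate
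\begin{equation}
\label{eq:rate}
\frac12\left(\frac{\mu_k(I)}{n}+\frac1\kappa\right).
\end{equation}
These rates sum to at most $1$. The review ends when \eqref{eq:test} holds or when the clock reaches the breakeven point $\gamma_hq_j$. If \eqref{eq:test} holds, the request becomes the \textit{ticket} of task $j$. Otherwise it is \textit{refused}.

If $j$ has no ticket after the reviews of slot $r_j+\lambda_{j,h_j}-1$, it is served privately within $\lambda_{j,h_j}$ slots.

\noindent\textbf{Step 2. Booking Tickets}

This step decides which credit pays for which ticket. Imagine that each credit $(z,k,s)$ offers capacity $8Dz$ in every slot of $[s,s+3\tau_k)$. Consider the EDF schedule of all tickets in their booking windows on this capacity. Ties are broken by order of issue, and the credits within a slot are filled in a fixed order. Lemma 3 shows that this schedule succeeds.

A ticket's place in it depends only on tickets of higher priority and on credits bought by slot $e$. It can therefore be computed in slot $e$.

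\noindent\textbf{Step 3. Buying VMs and Serving}

For each credit $(z,k,s)$, keep a pool of $24Dz$ real VMs during $[s,s+6\tau_k)$, using six consecutive cycles of contract $k$. Consider the part of a ticket that is booked on this credit. If $\lambda\ge\tau_k$, serve it privately in its service window. Otherwise hand it to the pool, which runs EDF on the service windows.

\smallskip
\noindent\textbf{Theorem 1: }Suppose all tasks have a grace period of $b$ slots. For every menu, and every schedule with demand loss $G$ and VM loss $C$, Algorithm \ref{alg} has loss $O(G+\Gamma C)$. The implied constant is absolute.

\noindent\textbf{Proof: }The proof is given in the Appendix.

\smallskip
Prediction can take the place of the grace period.

\smallskip
\noindent\textbf{Theorem 2: }For every menu and every $w\ge0$, there is a deterministic algorithm with prediction window $w$ whose loss is $O(G+\Gamma C)$ against every schedule with demand loss $G$ and VM loss $C$. Here $b=w+1$, and no grace period is assumed.

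\noindent\textbf{Proof: }Make an \textit{early} and a \textit{late} copy of each task, with loss functions
\[
g'_j(\Delta)=g_j(\min\{\Delta,b-1\}),\quad
g''_j(\Delta)=\begin{cases}0,&\Delta<b,\\ g_j(\Delta),&\Delta\ge b.\end{cases}
\]
Both are at most $g_j$. We schedule the two kinds of copies on separate VMs. View a task's volume as a segment that both copies serve from left to right, and serve each point when either copy first reaches it. Since
\[
g_j(\min\{\Delta',\Delta''\})\le g'_j(\Delta')+g''_j(\Delta''),
\]
it suffices to bound the two losses separately. Theorem 1 handles the late copies.

For the early copies, cut time into blocks of $b$ slots. Those released in block $i$ are known at its first slot and gain nothing from service after block $i+1$. Let $F_i(x)$ be their least loss when $x$ free VMs are available throughout blocks $i$ and $i+1$, and more may be bought in these blocks. This is the value of a finite linear program. So $F_i$ is convex, piecewise linear, nonincreasing and eventually constant.

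Form a coarse instance with one slot per block. Each \textit{long} contract, meaning $\tau_k\ge b$, is offered at price $c_k$ with length $\lfloor\tau_k/b\rfloor$. Each piece of $F_i$ of width $q$ and slope $-p<0$ becomes a task released in coarse slot $i$, with volume $q$ and loss $p$ at every positive delay. With capacity $x$ in that slot, the least loss of these tasks is $F_i(x)-F_i(\infty)$.

Run Algorithm \ref{alg} on the coarse instance with grace period $1$, and let $x_i$ be its capacity. (If there is no long contract, take $x_i=0$.) Carry out each purchase of coarse slot $i$ twice, at the starts of blocks $i$ and $i+1$. This gives the early copies of each block $i$ their own $x_i$ VMs in both blocks, and we follow the plan that attains $F_i(x_i)$. The real loss is at most twice the coarse loss plus $\sum_iF_i(\infty)$.

Now take the given schedule. A long purchase meets at most $\lfloor\tau_k/b\rfloor+3$ pairs of consecutive blocks, so four coarse purchases cover all the corresponding indices $i$. Call the resulting coarse capacity $x_i^*$. It costs at most $4C$. Any other purchase meets at most three pairs. Buy it anew for each, moving it to the first slot of the pair if it began earlier. This shows
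\[
\sum_iF_i(\infty)\le\sum_iF_i(x_i^*)\le G+3C .
\]
The coarse cycles have length at most $\tau/b$, so Theorem 1 bounds the coarse loss by $O(G+\Gamma C)$.\hfill$\square$

\section{Lower Bound}
\label{sec:lower}

\noindent\textbf{Theorem 3: }For all $K,\tau\ge1$ and $w\ge0$, there is a menu of at most $K$ contracts, none longer than $\tau$, on which every randomized algorithm with prediction window $w$ has competitive ratio at least $\Gamma/2000$. This holds even if each task loses nothing up to a deadline and a fixed value per unit afterwards.

\noindent\textbf{Proof: }Let $b=w+1$. If $\tau/b<16$, then $\Gamma\le6$ and the claim is trivial. Otherwise let $n\ge2$ be the largest power of two with $n^{2n}\le\tau/b$. Put
\[
u=1+\log n,\quad m=1+\lfloor\log\min\{K,n\}\rfloor,\quad K'=2^{m-1}.
\]
Then $m\le u\le n$ and $K'\le\min\{K,n\}$. By maximality, $\log\xi<4n\log(2n)\le n^4$. Hence $\log\log\xi\le4u$ and $\log(2\kappa)\le5m$, so $\Gamma\le20um$. We construct a random input with
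\begin{equation}
\label{eq:goal}
\mathbb E[L_A]\ge\frac{um}{100}\,\mathbb E[L_{OPT}]
\end{equation}
for every deterministic algorithm $A$. Averaging then gives the claim for randomized algorithms.

\textit{Bursts.} A burst has $n$ epochs of $2b$ slots each, and so has length $\Lambda=2nb$. Its first epoch is \textit{live}. A later epoch is live with probability $1/n$ if its predecessor is live, and is dead otherwise.

Each dyadic interval $J=[i,f]$ of the epochs $\{1,\ldots,n\}$ has a potential task of volume $b|J|/2$. If epoch $i$ is live, this task is released in slot $b+1$ of that epoch. Its deadline is the end of epoch $f$, and its value is $n^{f-1}$ per unit. There are $u$ sizes of dyadic intervals, so the total potential volume is $u\Lambda/4$.

\textit{Frames and menu.} A frame of rank $1$ has room for $n^{n-1}$ consecutive bursts. If the frame is \textit{occupied}, all of them take place, and otherwise none does. A frame of rank $k>1$ consists of $m$ frames of rank $k-1$. In an occupied frame, the first subframe is occupied, and each later one is occupied with probability $1/2$ if its predecessor is. No other subframe is occupied. The number $N$ of occupied subframes of an occupied frame thus satisfies
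\[
\Pr[N=m]=2^{1-m},\qquad\beta:=\mathbb E[N]=2-2^{1-m}.
\]
The input is one occupied frame of rank $K'$. For $k\le K'$, contract $k$ has
\[
\tau_k=m^{k-1}n^{n-1}\Lambda,\qquad c_k=\beta^{k-1}n^{n-1}\Lambda .
\]
So $\tau_k$ is the length of a frame of rank $k$, and $c_k$ is the expected total length of its bursts when it is occupied. Also $\tau_{K'}\le n^{2n}b\le\tau$.

Toss the independent coin of each frame or epoch in its first slot. Tasks appear $b>w$ slots after their epoch begins. Hence the decisions in slot $t$ depend only on coins tossed by slot $t$.

\textit{Online loss.} Give slot $t$ the price $Y_t=n^{i-1}$ if it lies in a live epoch $i$ of a burst, and $Y_t=0$ otherwise. Within a burst these prices form a martingale of mean $1$. An occupied frame of rank $k$ therefore has expected total price $c_k$.

Condition on a burst taking place, and consider one of its potential tasks $j$, with deadline slot $f'$. Its loss is at least $(q_j-\sum_{t\le f'}d_{j,t})Y_{f'}$. This also holds if it is never released, since then $Y_{f'}=0$. The martingale property gives $\mathbb E[d_{j,t}Y_{f'}]=\mathbb E[d_{j,t}Y_t]$. So its loss plus $\sum_{t\le f'}d_{j,t}Y_t$ has expectation at least $q_j$. The expected number of bursts is $c_{K'}/\Lambda$. Summing over tasks,
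\begin{equation}
\label{eq:price}
\mathbb E\Big[\text{Demand Loss}+\sum_tx_tY_t\Big]\ge\frac u4\,c_{K'} .
\end{equation}

Now consider a VM of contract $k$ bought in slot $t$, and condition on the coins tossed so far. Its lifetime meets at most two frames of rank $k$. The expected total price of its slots is at most the sum of four terms:
\begin{itemize}
\item[\textbf{1.}] $n^{n-1}\Lambda=c_1$ for the rest of the current burst.
\item[\textbf{2.}] $c_1$ for later bursts in the current frame of rank $1$.
\item[\textbf{3.}] $\sum_{i<k}c_i$ for later subframes of the current frames of ranks $2,\ldots,k$. Each such frame has at most one more occupied subframe in expectation.
\item[\textbf{4.}] $c_k$ for the next frame of rank $k$.
\end{itemize}
If $k>1$ then $\beta\ge3/2$, so the third term is at most $2c_k$. The sum is at most $5c_k$. Thus $\mathbb E[\sum_tx_tY_t]$ is at most five times the expected VM loss, and \eqref{eq:price} gives
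\begin{equation}
\label{eq:on}
\mathbb E[L_A]\ge u\,c_{K'}/20 .
\end{equation}

\textit{Offline loss.} Keep one VM active during every burst. If $\sigma$ is the last live epoch of a burst, serve exactly the tasks with $\sigma\in J$, smallest first. These intervals are nested. The task of $J$ and the smaller ones have total volume below $b|J|$, so they fit in the second halves of the epochs of $J$.

Any other released task has $f<\sigma$. For a given task this has probability at most $n^{-f}$, so the expected loss is at most $1/n$ per unit of potential volume. Since $u^2\le4n$, the expected demand loss is at most $uc_{K'}/(4n)\le c_{K'}/m$.

To cover an occupied frame of rank $k$, look at $N$ and either buy contract $k$ or cover the occupied subframes recursively. The expected cost is $o_kc_k$, where $o_1=1$ and
\[
o_k=\mathbb E\min\Big\{1,\frac{No_{k-1}}\beta\Big\}
=o_{k-1}-\mathbb E\Big[\Big(\frac{No_{k-1}}\beta-1\Big)^{+}\Big].
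\]
The sequence is nonincreasing. While $o_{k-1}>4/m$, the event $N=m$ alone lowers it by at least $2^{1-m}=1/K'$. Therefore $o_{K'}\le\max\{4/m,1/K'\}=4/m$, and $\mathbb E[L_{OPT}]\le5c_{K'}/m$. With \eqref{eq:on} this proves \eqref{eq:goal}.\hfill$\square$

\smallskip
\noindent\textbf{Corollary 1: }For both deterministic and randomized algorithms, $R(K,\tau,w)=\Theta(\Gamma)$. This is $\Theta(\log\log\xi)$ for fixed $K$, and $\Theta((\log\log\xi)^2)$ for $K\ge\log\xi$.

\noindent\textbf{Proof: }Combine Theorems 2 and 3, noting that $\Gamma$ is nondecreasing in $K$ and $\tau$.\hfill$\square$

\section{Discussion and Extensions}

Corollary 1 settles the worst-case value of prediction in this model, up to constants. The ratio stays bounded exactly when $w+1$ is at least a fixed fraction of the longest billing cycle. By Theorem 1, a broker with no prediction obtains the same guarantee if its users grant a grace period of that length.

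The factor $\log\log\xi$ is due to deferral. If each $g_j$ is constant on positive delays, every probation is a single slot. The test of the lowest ticket in a slot then counts all tickets of that slot, so Lemma 2 holds with $D=1$. With this value of $D$, Algorithm \ref{alg} is $O(\log(2\kappa))$-competitive.

Three limitations remain.

\begin{itemize}
\item[\textbf{1.}] The upper bounds use divisible VMs. Rounding down the cumulative purchases loses less than one active VM per contract, so $K$ permanently rented VMs make up the difference. We have not proved a bound for whole VMs without this additive cost. Theorem 3 does apply to whole VMs, since its offline schedule uses only those.
\item[\textbf{2.}] The broker must know the loss functions. Strategic users, a single posted price, and the reputation effect discussed in \cite{source} are outside the model.
\item[\textbf{3.}] The constants are large, and we have not tested the algorithm on real traces.
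\end{itemize}

\section*{APPENDIX}

We prove Theorem 1. Let $M$ be the total clock time of all reviews. By Step 1,
\begin{equation}
\label{eq:M}
\sum_{\text{credits}}Dc_kz\le M,\qquad\sum_{\text{refused }(j,h)}\gamma_hq_j\le M .
\end{equation}

\noindent\textbf{Lemma 1: }$M\le32DC\ln(4\kappa)+56C+28G$.

\noindent\textbf{Proof: }In the given schedule, replace each purchase with $\tau_k>b$ by two consecutive purchases of the selected contract in its length class. The VM loss is now at most $2C$. Assign the volume served in each slot to the active purchases, respecting their amounts.

A purchase of $v$ VMs of type $k\in\mathcal K$ in slot $s$ has \textit{reach} $[s-\tau_k,s+2\tau_k)$. Let $\nu(I)=\sum v\,|I\cap\mathrm{reach}|$, summed over these purchases. Let $\nu^t(I)$ be the same sum over those whose reach begins by slot $t$.

\textit{Good and bad volume.} For a request $(j,h)$, call volume of $j$ \textit{good} if the schedule serves it with delay below $\ell_{j,h}$ on a contract with $\rho_k\le\gamma_h$. The rest is \textit{bad}. Let $B_h$ be the total bad volume at level $h$.

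By Proposition 1(i), a unit of volume is bad only at levels where $\gamma_h$ is at most its demand loss or is below the rate $\rho_k$ of its contract. These rates sum to at most $2C$ over all served volume. Since the levels double,
\begin{equation}
\label{eq:bad}
\sum_h\gamma_hB_h\le2G+4C .
\end{equation}

By Proposition 1(ii) and (iii), good volume is served by a purchase with $\tau_k>\ell_{j,h}\ge b$. Its type is in $\mathcal K$, and its reach contains the probation. Fix such a purchase and put $I'=I\cap\mathrm{reach}$. Its good volume with $P\subseteq I$ has $P\subseteq I'$, and is served in the $3|I'|$ slots starting at $\min I'$. If any of it is released by $t$, the reach begins by $t$. Hence
\begin{equation}
\label{eq:good}
\text{good volume counted in }n_h(I,t)\le3\nu^t(I).
\end{equation}

\textit{Crowded requests.} Call a level-$h$ request \textit{crowded} if its probation lies in an interval $J$ in which the bad level-$h$ volume released exceeds $\nu(J)$. Choose one such $J$ for each crowded request of level $h$, and let $U$ be their union. A minimal subfamily covering $U$ covers each slot at most twice, so $\nu(U)\le2B_h$.

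Apply \eqref{eq:good}, with $t$ large, to the maximal intervals of $U$. The crowded requests of level $h$ then have volume at most $B_h+3\nu(U)\le7B_h$. By \eqref{eq:bad}, the clock time $M_1$ spent on crowded requests satisfies
\begin{equation}
\label{eq:M1}
M_1\le14G+28C .
\end{equation}

\textit{Other requests.} Suppose the clock runs in slot $t$ on an interval $I$ for a request that is not crowded. The interval $J=[\min I,t]$ contains its probation. So the bad volume counted in $n=n_h(I,t)$ is at most $\nu(J)\le\nu^t(I)$. With \eqref{eq:good},
\begin{equation}
\label{eq:clean}
n\le4\nu^t(I).
\end{equation}

Index the purchases with type in $\mathcal K$ by $i$, with amounts $v_i$ and types $k(i)$. We attribute to each an amount $y_i$ of credit, initially zero, and track
\[
\Phi=\sum_i4Dc_{k(i)}v_i\ln\Big(1+\frac{\kappa y_i}{4v_i}\Big).
\]
In the situation of \eqref{eq:clean}, let $\omega_i=|I\cap\mathrm{reach}_i|$ if that reach begins by $t$, and $\omega_i=0$ otherwise. Put
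\[
\alpha_k=\frac{\mu_k(I)}n,\qquad\alpha_k^*=\frac1n\sum_{i:\,k(i)=k}4v_i\omega_i .
\]
Then $\sum_k\alpha_k^*\ge1$. Whenever $\alpha_k^*>0$, attribute new credit of type $k$ to the purchases of type $k$ in proportion to $v_i\omega_i$. No other credit is attributed.

We claim that
\begin{equation}
\label{eq:dom}
\sum_{i:\,k(i)=k}y_i\omega_i\le\mu_k(I).
\end{equation}
Credit attributed to $i$ was bought in a slot $s\le t$ no earlier than the start of $\mathrm{reach}_i$. That reach has length $3\tau_k$, so its part from $s$ onwards lies in the credit's span. Its part before $s$ contains at most $\min\{3\tau_k,(s-\min I)^+\}$ slots of $I$. The span contains exactly that many slots of $I$ before $s$, because $t\in I$. Thus $\omega_i\le|I\cap\mathrm{span}|$, which proves \eqref{eq:dom}.

A unit of money attributed to $i$ raises $\Phi$ at the rate $1/(1/\kappa+y_i/(4v_i))$. By \eqref{eq:dom}, the average of $y_i/(4v_i)$ over type $k$, with weights $v_i\omega_i$, is at most $\alpha_k/\alpha_k^*$. By Jensen's inequality and \eqref{eq:rate}, the growth of $\Phi$ per unit of clock time is at least
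\[
\frac12\sum_{k:\,\alpha_k^*>0}\frac{\alpha_k+1/\kappa}{\alpha_k/\alpha_k^*+1/\kappa}
\ge\frac12\sum_k\min\{1,\alpha_k^*\}\ge\frac12 .
\]
So at the end $\Phi\ge(M-M_1)/2$.

On the other hand, $\ln(1+\kappa y)\le\ln(4\kappa)+y/4$ for $y\ge0$. With \eqref{eq:M} this gives $\Phi\le8DC\ln(4\kappa)+M/4$. Therefore $M\le32DC\ln(4\kappa)+2M_1$, and \eqref{eq:M1} finishes the proof.\hfill$\square$

\smallskip
Write $\mu^t$ for $\mu$ at the end of slot $t$. The next lemma is a binary search over the price levels.

\smallskip
\noindent\textbf{Lemma 2: }For every interval $Q$, the tickets with $P\subseteq Q$ have total volume at most $D\mu^{\max Q}(Q)$.

\noindent\textbf{Proof: }Fix $\mu=\mu^{\max Q}$. Credit only grows, so all these tickets satisfy \eqref{eq:test} with this $\mu$. We prove by induction on $i$ that, for every interval $I\subseteq Q$ and every range of $2^i-1$ consecutive levels, the tickets with $P\subseteq I$ and level in the range have volume at most $i\mu(I)$. Since $2^D-1\ge H$, the lemma follows. The case $i=0$ is empty.

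Let $h$ be the middle level of the range. Among the tickets in question, call those of level at least $h$ \textit{upper}. Let $t^*$ be the first slot by which the released upper tickets have volume greater than $\mu(I)$. If there is none, put $t^*=\max I+1$. The upper tickets released before $t^*$ have volume at most $\mu(I)$.

Let $h'\le h$. The task of an upper ticket has a level-$h'$ request with probation in $I$, and distinct tickets belong to distinct tasks. Hence $n_{h'}(I,t)>\mu(I)$ for all $t\in I$ with $t\ge t^*$. By \eqref{eq:test}, every ticket in question of level at most $h$ has $a<t^*$.

The tickets not yet counted are therefore of two kinds. Some have level below $h$ and probation in the part of $I$ before $t^*$. The others have level above $h$ and probation in the rest of $I$. By induction and the additivity of $\mu$, together they have volume at most $(i-1)\mu(I)$.\hfill$\square$

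\smallskip
\noindent\textbf{Lemma 3: }Step 2 books every ticket completely.

\noindent\textbf{Proof: }We check the EDF condition on an interval $Q$. Put $\delta(t)=\max Q-t+1$. A ticket with $[r,e]\subseteq Q$ has $\lambda\le\delta(a)$, and so $\delta(r)<2\delta(a)$. If $2^i\le\delta(a)<2^{i+1}$, its probation lies in
\[
Q_i=\{t\in Q:\ 2^i\le\delta(t)<2^{i+2}\}.
\]
By Lemma 2, the total volume of these tickets is at most $D\sum_i\mu^{\max Q_i}(Q_i)$, summed over nonempty $Q_i$.

A credit $(z,k,s)$ contributes to the $i$th term only if $\delta(s)\ge2^i$. In that case all slots of $Q_i$ have $\delta(t)<4\delta(s)$. Each slot lies in at most two sets $Q_i$, so the credit contributes at most
\[
2z\,\big|\{t\in Q\cap\mathrm{span}:\ \delta(t)<4\delta(s)\}\big|
\]
to the sum. Let $Q'=Q\cap[s,s+3\tau_k)$. If $s\le\min Q$, the contribution is at most $2z|Q'|$. If $s\in Q$, it is at most
\[
2z\min\{6\tau_k,4\delta(s)\}\le8z\min\{3\tau_k,\delta(s)\}=8z|Q'| .
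\]
Later credits contribute nothing. Since the credit offers capacity $8Dz|Q'|$ in $Q$, the condition holds.\hfill$\square$

\smallskip
\noindent\textbf{Lemma 4: }Step 3 serves every ticket in its service window, with VM loss at most $168M$.

\noindent\textbf{Proof: }Fix a credit $(z,k,s)$. At most $24Dz\tau_k$ units of volume are booked on it. Those with $\lambda\ge\tau_k$ cost $\rho(\lambda)\le\rho_k$ each, and at most $24Dc_kz$ in total.

Any other part is booked in a slot of $[e-2\lambda+2,e]\cap[s,s+3\tau_k)$ and has $\lambda<\tau_k$. So its service window lies in $[s,s+6\tau_k)$. The parts with service window inside an interval $J$ have $\lambda\le|J|$, and were booked in the $3|J|$ slots ending at $\max J$. Their volume is at most $24Dz|J|$. Hence EDF succeeds in the pool, which costs $144Dc_kz$. Summing over credits and using \eqref{eq:M} gives the bound.\hfill$\square$

\smallskip
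It remains to count the other losses. A task with a ticket of level $h$ loses less than $\gamma_h$ per unit. A task served privately at level $h=h_j$ has delay below $\ell_{j,h}$, so it also loses less than $\gamma_h$ per unit. Its VMs cost $\rho(\lambda_{j,h})\le3\rho(\ell_{j,h})\le3\gamma_h$ per unit. In both cases the cost outside Step 3 is at most $4\gamma_hq_j$.

If $h\ge1$, the request $(j,h-1)$ was refused. By \eqref{eq:M}, these tasks cost at most $8M$ in total. A task with $h=0$, or one discarded on arrival, costs at most $4q_j\min\{\rho_*,g_j(\infty)\}$. Every schedule has loss at least $\sum_jq_j\min\{\rho_*,g_j(\infty)\}$. With Lemma 4, the loss of Algorithm \ref{alg} is therefore at most
\[
176M+4(C+G).
\]
Since $D\ln(4\kappa)=O(\Gamma)$, Lemma 1 shows that this is $O(G+\Gamma C)$, as Theorem 1 claims.\hfill$\square$

\end{document}
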